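# Conjunctive Queries over Labeled Trees: Quasi-Linear Time or NP-Completeness for Every MSO-Definable Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conjunctive queries over unranked trees whose nodes carry arbitrary sets of labels. A query may use any label, together with a fixed finite set $F$ of relations, of any arity, that are definable in monadic second-order logic (MSO). We prove that either evaluation is NP-complete already on one fixed tree, or a Boolean query with $k$ atoms can be evaluated on a tree with $n$ nodes in time $O(k^2n\log n+k^5n)$. In the second case, a randomized algorithm computes all answers to a monadic query in expected time $n\cdot(k\log n)^{O(1)}$. The exponents do not depend on $F$. Polynomial time in these cases follows from known results on constraint satisfaction; what is new is that it always comes with a quasi-linear dependence on the data. We also show that, unless P = NP, it is undecidable whether a given $F$ is tractable, even for binary first-order definable relations.

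## 1. Introduction

Documents are large, and queries are seldom so small that an exponential factor is harmless. The usual goal for query evaluation on trees is therefore a running time that is about linear in the tree and polynomial in the query. Large fragments of XPath meet this goal [Gottlob et al. 2005; Bojańczyk and Parys 2011]. For cyclic conjunctive queries, the outcome depends on the relations through which the query sees the tree. Several lines of work bear on this dependence.

**XPath axes.** Gottlob, Koch, and Schulz [2006] settled the complexity for all subsets of seven axes, among them *Child*, *Descendant*, and *Following*. If the chosen axes have the X-underbar property of Gutjahr et al. [1992] for a common order, arc consistency evaluates a Boolean query with $k$ atoms in time $O(k\|\mathcal A\|)$. Here $\|\mathcal A\|$ is the size of the tree with its axes written out. All other subsets are NP-complete on a fixed tree. Bagan et al. [2010] study enumeration over X-underbar structures.

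**Definable relations.** Applications use many further relations: typed steps, regular paths, views, least common ancestors. All of these are MSO-definable. A fixed query over such relations can be evaluated in linear time [Flum et al. 2002], but the underlying translation into tree automata can be exponential even for acyclic queries [Amarilli et al. 2017].

**Constraint satisfaction.** Labels can confine a variable to any set of nodes, so each tree gives a *conservative* constraint satisfaction problem. Bulatov [2011; 2016] classified these problems for fixed structures; see also [Barto 2011]. For binary relations, singleton arc consistency solves all tractable cases [Kazda 2016; Kozik 2021]. For arbitrary arity, Zhuk [2026] recently showed that it suffices to add linear equations modulo 2 to the singleton test. These algorithms remain polynomial when the structure is part of the input, so they yield a P versus NP-complete dichotomy for every MSO-definable signature. However, they list the relations explicitly and process the whole instance once per candidate node, which is at least quadratic in the tree.

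**Fine-grained complexity.** Linear data complexity and polynomial combined complexity need not be attainable together. Store two sets of $d$-bit vectors as paths below a root, let $Z(x,y)$ say that $x$ or $y$ carries the bit 0, and consider

$$A(x_1)\wedge B(y_1)\wedge\bigwedge_{i<d}\big(\mathit{Child}(x_i,x_{i+1})\wedge\mathit{Child}(y_i,y_{i+1})\big)\wedge\bigwedge_{i\le d}Z(x_i,y_i).$$

These queries have treewidth two, hence polynomial combined complexity. But they express Orthogonal Vectors, so time $k^{O(1)}n^{2-\varepsilon}$ would refute the Strong Exponential Time Hypothesis [Williams 2005].

### Contributions

Three questions arise.

1. Can the behavior of the last example occur for a whole signature? That is, can a signature be tractable only at the price of a large power of $n$?
2. Is it much more expensive to select all answer nodes than to test whether there is one?
3. Can the tractable signatures be recognized, as they can among the seven axes?

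The answer to each is no. Call a tree *tame* for $F$ if its $F$-relations satisfy Bulatov's tractability condition (Section 2). A *schema* is an arbitrary class of trees over the finite alphabet used in the definitions of $F$. Its *data trees* are its members with arbitrary further labels added.

**Theorem 1.1.** *Let $F$ be a finite set of MSO-definable relations and let $\mathcal T$ be a schema.*

1. *If some tree in $\mathcal T$ is not tame, then evaluating Boolean conjunctive queries over $F$ and labels is NP-complete, already on one fixed data tree.*
2. *Otherwise, a Boolean query with $k$ atoms can be evaluated on a data tree with $n$ nodes in deterministic time $O(k^2n\log n+k^5n)$. All answers to a monadic query can be computed, without error, in expected time $n\cdot(k\log n)^{O(1)}$.*

*Constant factors depend on $F$; the exponents do not. The algorithms do not depend on $\mathcal T$.*

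| Tractable case | Known before | This article |
|---|---|---|
| Boolean, arity at most 2 | polynomial [Kazda 2016; Kozik 2021] | $O(k^2n\log n)$ (4.6) |
| Boolean, any arity | polynomial [Zhuk 2026] | $O(k^2n\log n+k^5n)$ (4.6) |
| Monadic, any arity | polynomial [Zhuk 2026] | $n\cdot(k\log n)^{O(1)}$ expected (5.2) |

*Table I. Running times for general MSO-definable signatures, with theorem numbers.*

The article has four components.

- We show that on tame structures two separate conditions imply satisfiability: cycle consistency, and a purely linear condition over $\mathbb F_2$. The test of Zhuk [2026] combines propagation and linear algebra for each candidate value. Separating them is what allows a fast algorithm.
- We enforce both conditions without writing out the relations. Consistency along *all* cycles of the query, for *all* nodes, follows from a propagation on only $O(k^2n\log n)$ pairs.
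- We show that, for any cluster of the tree, $O(k^2)$ matches of the query supply all outside nodes needed by the answers inside. This leads to the algorithm for monadic queries.
- We prove it undecidable whether all trees are tame for a given $F$. It thus matters that the algorithms never look for an order or a polymorphism.

For the seven axes, the bound of Gottlob et al. [2006] has a better dependence on $k$ than ours. We leave open whether the logarithmic factors and the randomization can be removed.

Section 2 fixes notation and states the results we borrow. Section 3 proves the consistency criterion. Sections 4 and 5 give the algorithms for Boolean and monadic queries. Section 6 proves undecidability.

## 2. Preliminaries

Trees are finite, ordered, and unranked, and a node may have any number of labels. A *signature* $F$ is a finite set of relations, each defined by an MSO formula over *Child*, *NextSibling*, and a finite alphabet $\Sigma_0$. Queries may also use labels outside $\Sigma_0$. We write $A$ for the node set of a tree $T$, $n=|A|\ge2$, and $k$ for the number of atoms of a query $Q$. We use a RAM on which testing a label at a node takes constant time.

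The label atoms of $Q$ give each variable $x$ a *list* $L_x\subseteq A$. From now on, *atom* means an atom over $F$. We assume that $Q$ has at least one atom. We also assume that no atom repeats a variable, by adding to $F$ the relations obtained by identifying arguments. A *satisfaction* of $Q$ is a map from variables to nodes that respects all lists and atoms.

A *polymorphism* is an operation on $A$ that preserves each relation of $F$ when applied coordinatewise. It is *conservative* if it always returns one of its arguments. The tree $T$ is *tame* for $F$ if, for every two-element subset of $A$, some conservative polymorphism restricts on it to a semilattice, majority, or minority operation. Adding relations with identified arguments does not affect tameness.

**Proposition 2.1** [Bulatov 2011]. *If $T$ is not tame, then query evaluation is NP-complete on the fixed tree obtained from $T$ by adding one label for each subset of $A$.*

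This gives part (1) of Theorem 1.1. Until the end of Section 5, $T$ is tame.

**Proposition 2.2** [Bulatov 2016, Proposition 2.2]. *There are conservative polymorphisms $f,p$ (binary) and $g,h$ (ternary) such that every two-element subset of $A$ has one of three types.*

- *Semilattice: one element, the* head, *is returned by all four operations whenever it is among the arguments.*
- *Majority: $g$ is the majority operation, $p(x,y)=y$, and $f,h$ return their first argument.*
- *Affine: $h$ is the minority operation, $p(x,y)=x$, and $f,g$ return their first argument.*

We regard $A$ as an algebra with these four operations. Every nonempty subset is a subalgebra. A *subdirect product* of $D_1,\dots,D_r\subseteq A$ is a subalgebra of $\prod_i D_i$ that projects onto each $D_i$. We write $t_J$ and $\pi_JR$ for projections to a set $J$ of coordinates, and $-J$ for the complement of $J$.

In such a product, or in a quotient of one, there is an *arc* from $a$ to $b$ if $\{a,b\}$ is a subalgebra that is of affine type, or of semilattice type with head $b$. The algebra is *connected* if this digraph is strongly connected. A *sink* is a strong component that no arc leaves. Quotients of connected algebras are connected. Two elements in different sinks of a set $D\subseteq A$ form a majority pair. Simple algebras are understood to have at least two elements.

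**Proposition 2.3** [Bulatov 2016, Lemmas 3.3–3.5]. *Let $R$ be a subdirect product of $D_1,\dots,D_r\subseteq A$.*

(a) *If all $D_i$ are connected, so is $R$.*

(b) *If all $D_i$ are connected, then every subdirect subalgebra of $R\times R$ that is connected as a bipartite graph equals $R\times R$.*

(c) *Let $B_i$ be a sink of $D_i$ for each $i$, with $R\cap\prod_iB_i\neq\emptyset$. Call $i$ and $j$ equivalent if $u_i\in B_i\Leftrightarrow u_j\in B_j$ for all $u\in R$. Then $t\in\prod_iB_i$ belongs to $R$ whenever $t_J\in\pi_JR$ for each equivalence class $J$.*

Two homomorphisms $\varphi,\psi$ defined on $R$ are *independent* if every combination of a value of $\varphi$ and a value of $\psi$ is attained. We use (b) in the following form.

(b′) *If all $D_i$ are connected, then either $\varphi$ and $\psi$ are independent, or some homomorphism from $R$ onto a simple algebra factors through both.*

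Indeed, if no maximal congruence contains both kernels, then (b) applies to $\ker\varphi\circ\ker\psi$.

## 3. A Consistency Criterion

A *network* has finitely many variables $x$ with nonempty domains $D_x\subseteq A$, and finitely many constraints $c$. Each constraint has a set of variables, its *scope*, and a relation $R_c$ that is a subdirect product of their domains.

A *step* $(x,c,y)$ consists of a constraint and two distinct variables in its scope. A *walk* is a sequence of steps $(x_{i-1},c_i,x_i)$, $1\le i\le m$. It is *closed* if $x_m=x_0$. A *realization* of the walk is a sequence $a_0,\dots,a_m$ such that each $(a_{i-1},a_i)$ lies in the projection of $R_{c_i}$ to $(x_{i-1},x_i)$. The realizations of a walk form a subdirect product of $D_{x_0},\dots,D_{x_m}$.

A *weighting* consists of vectors $\lambda_x\in\mathbb F_2^{D_x}$ and $\lambda_c\in\mathbb F_2^{R_c}$ such that

$$\lambda_x(a)=\sum_{t\in R_c,\ t_x=a}\lambda_c(t)$$

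whenever $x$ is in the scope of $c$ and $a\in D_x$. We write $e_a$ for the unit vector at $a$.

**Definition 3.1.** A network is *consistent* if, for every variable $x$ and every $a\in D_x$:

- **(C)** every closed walk at $x$ has a realization from $a$ to $a$;
- **(L)** some weighting has $\lambda_x=e_a$.

Condition (C) is known as cycle consistency.

Section 5 will need a particular value that extends to a solution. For every connected $D\subseteq A$ with $|D|\ge2$, fix a maximal congruence $\mu_D$. Define $\mathrm{top}(D)\in D$ recursively. For a singleton it is the only element. Otherwise it is $\mathrm{top}(B)$, where $B$ is a fixed class of $\mu_D$ if $D$ is connected, and a fixed sink of $D$ if not. Thus $\mathrm{top}(D)$ depends on $D$ but not on any network.

**Theorem 3.2.** *For every consistent network and each of its variables $x$, there is a solution that maps $x$ to $\mathrm{top}(D_x)$. If all scopes have at most two variables, condition (L) can be omitted.*

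We use two lemmas. The first is a special case of a theorem of Kozik [2021], apart from the prescribed value.

**Lemma 3.3.** *If a network satisfies (C) and $g$ is a majority operation on each domain, then every value of every variable extends to a solution.*

*Proof.* For a walk $w$ from $y$ to $z$ and $a\in D_y$, let $a+w$ be the nonempty set of endpoints of realizations that start at $a$. This set is *absorbing*: $g$ returns an element of it whenever two of its arguments lie in it and the third lies in $D_z$. To see this, apply $g$ to three realizations. Absorbing sets that intersect pairwise have a common element. By induction on their number, take three elements that miss at most the first, the second, and the third set, respectively, and apply $g$.

Starting with the prescribed value, assign the variables one at a time. Maintain $\theta(z)\in\theta(y)+w$ for all assigned $y,z$ and all walks $w$ from $y$ to $z$. For a new variable $z$, the sets $\theta(y)+w$ intersect pairwise, by the invariant applied to one walk followed by the reverse of the other. Choose $\theta(z)$ in all of them. Closed walks at $z$ are covered by (C).

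At the end, $\theta$ satisfies all binary projections of all constraints. A relation preserved by a majority operation is determined by these projections [Baker and Pixley 1975]. ∎

For the second lemma, let $R$ be a subdirect product of connected sets $D_i$ with at least two elements each. Let $\bar t_i$ be the $\mu_{D_i}$-class of $t_i$. Write $i\approx j$ if the maps $t\mapsto\bar t_i$ and $t\mapsto\bar t_j$ have the same kernel on $R$. Call $i$ *narrow* if $\mu_{D_i}$ has two classes, and *wide* otherwise. Let $N$ be the set of narrow coordinates.

A connected two-element quotient is affine, so we identify it with $\mathbb F_2$, where $h(x,y,z)=x+y+z$. Hence $\bar R=\{\bar t_N:t\in R\}$ is an affine subspace of $\mathbb F_2^N$.

**Lemma 3.4.** *A tuple $t\in\prod_iD_i$ belongs to $R$ whenever $\bar t_N\in\bar R$ and $t_J\in\pi_JR$ for every $\approx$-class $J$.*

The proof is given at the end of the section. Bodirsky and Moorhead [2025] obtain a related description for conservative minority algebras. The decomposition into strands below follows Barto [2011] and Bulatov [2016].

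*Proof of Theorem 3.2.* We use induction on $\sum_y|D_y|$. If all domains are singletons, there is nothing to prove. Otherwise we give each variable $y$ a family of disjoint *blocks*.

- *Case 1: some domain is not connected.* The blocks of $y$ are the sinks of $D_y$.
- *Case 2: all domains are connected.* The blocks of $y$ are the classes of $\mu_{D_y}$, or $D_y$ itself if it is a singleton.

In both cases, some variable has only proper subsets of its domain as blocks. Also, $x$ has a block $B^0$ with $\mathrm{top}(B^0)=\mathrm{top}(D_x)$.

*Strands.* A constraint $c$ *ties* a block $B$ of $y$ to a block $B'$ of $z$ if $t_y\in B\Leftrightarrow t_z\in B'$ for all $t\in R_c$. This is an equivalence relation on the blocks of the variables in its scope. A *strand* is a connected component of the blocks under the ties of all constraints.

A strand contains at most one block of each variable. Indeed, a chain of ties from a block $B$ of $y$ to a block $B'$ of $y$ gives a closed walk. Every realization that starts in $B$ ends in $B'$, so $B=B'$ by (C).

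Each strand defines a network whose domains are its blocks. For each tie class of a constraint $c$ within the strand, with variable set $J$, it has the constraint $\pi_JR_c$ restricted to these blocks. A tuple of $R_c$ that enters one block of a tie class enters all of them. Hence the new constraints are subdirect and (C) is inherited. So is (L): project $\lambda_c$ to $J$ and restrict all vectors to the blocks.

The strand networks are smaller, so by induction each has a solution. These solutions give every block $B$ a representative $\mathrm{rep}(B)\in B$, and we can arrange that $\mathrm{rep}(B^0)=\mathrm{top}(D_x)$. Moreover:

> (∗) If blocks $B_y$, $y\in J$, are pairwise tied by $c$, then $(\mathrm{rep}(B_y))_{y\in J}\in\pi_JR_c$.

It remains to choose one representative for each variable.

*Case 1.* Any tuple $t$ of a subdirect product can be *pushed* into sinks. If there is an arc from $t_i$ to $b$, take a tuple $u$ with $u_i=b$ and replace $t$ by $p(u,t)$. Coordinate $i$ becomes $b$, and every other coordinate stays or moves along an arc. Repeating this puts every coordinate in a sink, and a coordinate never leaves a sink.

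Restrict each domain to its representatives. By (∗) and Proposition 2.3(c), a tuple of $R_c$ that lies in sinks remains in $R_c$ when each coordinate is replaced by the representative of its sink. Together with pushing, this shows that the restricted constraints are subdirect.

They also satisfy (C). Take a realization of a closed walk from $\mathrm{rep}(B)$ to itself and push it into sinks $B=B_0,B_1,\dots,B_m=B$. Extend each consecutive pair to a tuple of its constraint, push that tuple, and pass to representatives. This shows that $\mathrm{rep}(B_0),\dots,\mathrm{rep}(B_m)$ is a realization in the restricted network.

Representatives of different sinks form majority pairs. Lemma 3.3 now gives a solution that maps $x$ to $\mathrm{rep}(B^0)$.

*Case 2.* Variables with singleton domains can be ignored. If $y\approx z$ in some $R_c$, then the ties of $c$ form a bijection between the blocks of $y$ and those of $z$. Join such variables by an edge.

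In each component of wide variables, choose one block and transport it along the edges. This is well defined because a strand has at most one block per variable. If $x$ is wide, start from $B^0$.

For the narrow variables, consider each connected component of the network. By (L), it has a weighting in which some $\lambda_y$ is a unit vector. If $x$ is in the component, take $\lambda_x=e_a$ with $a\in B^0$. The entries of every $\lambda_c$ in the component then sum to 1. For narrow $y$, choose the block

$$\beta_y=\sum_{b\in D_y}\lambda_y(b)\,\bar b\ \in\mathbb F_2 .$$

For each constraint, $\beta_N=\sum_t\lambda_c(t)\,\bar t_N$ is an affine combination of elements of $\bar R_c$, so it lies in $\bar R_c$.

The blocks chosen within any $\approx$-class of a constraint are pairwise tied. By (∗) and Lemma 3.4, the representatives of the chosen blocks form a solution, and the block chosen for $x$ is $B^0$.

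Finally, suppose all scopes have at most two variables. Then each $\bar R_c$ is either the whole space or a bijection between two $\approx$-equivalent variables. So narrow variables can be treated like wide ones, and (L) is never used. ∎

### Proof of Lemma 3.4

In the next two claims, $E$ is a subdirect product of connected subsets of $A$.

**Claim 1.** *A homomorphism $\chi$ from $E$ onto a simple algebra $M$ with $|M|\ge3$ factors through a single coordinate.*

*Proof.* Project $E$ to a minimal set of coordinates through which $\chi$ factors, and suppose that at least two remain. By (b′), $\chi$ is independent of each projection that omits one coordinate. Thus any tuple of $E$ can be given any $\chi$-value by changing one prescribed coordinate. In particular, $M$ is a homomorphic image of a subset of $A$, so it is conservative.

For distinct $m,m'\in M$, the subalgebra $\chi^{-1}\{m,m'\}$ is still subdirect, since we can keep one coordinate while changing another. It is connected by Proposition 2.3(a). Hence every pair in $M$ is affine.

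Fix $t\in E$ and let $o=\chi(t)$. For each $m\in M$, choose $a_m$ such that replacing $t_1$ by $a_m$ gives a tuple of $E$ with value $m$. Choose $b_m$ likewise for the second coordinate, and take $a_o=t_1$, $b_o=t_2$. Both $\{a_m\}_m$ and $\{b_m\}_m$ are isomorphic to $M$. Let $[m,m']$ be $t$ with its first two coordinates replaced by $a_m,b_{m'}$. Then

$$[m,m']=h([m,o],[o,o],[o,m'])\in E,\qquad m*m':=\chi[m,m']=h(m,o,m').$$

If $m*m'=l*m'$, then applying $\chi$ to $[m,o]=h([m,m'],[l,m'],[l,o])$ gives $m=l$. By symmetry, $*$ is cancellative on both sides.

Now let $o,m,m'$ be distinct. The element $m*m'$ is one of $m=m*o$, $\ m'=o*m'$, and $o=m*m$. Each possibility contradicts cancellation. ∎

**Claim 2.** *Let $\sigma$ map $E$ homomorphically onto a simple algebra $S$ with $|S|\ge3$, and let $\sigma$ factor through every coordinate. Then every homomorphism $\chi$ from $E$ onto a simple algebra $M$ has the same kernel as $\sigma$.*

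*Proof.* Otherwise $\sigma$ and $\chi$ are independent by (b′).

Tuples with pairwise distinct $\sigma$-values form a subalgebra. Indeed, each coordinate of the result of an operation is copied from one of the arguments, and the $\sigma$-value of the result determines which one.

For $s\ne s'$ in $S$ and $m\ne m'$ in $M$, choose tuples over $(s,m)$ and $(s',m')$. They show that the ordered pairs $(s,s')$ and $(m,m')$ have the same type and orientation. Exchanging $m$ and $m'$ excludes the semilattice type. So all pairs in $S$ and $M$ have one common type, which is affine because $S$ is connected.

Take distinct $s_1,s_2,s_3\in S$, with $h(s_1,s_2,s_3)=s_i$. Choose tuples $t^1,t^2,t^3$ over them such that $t^i$ and one other have $\chi$-value $m$, while the third has $\chi$-value $m'\neq m$. Then $h(t^1,t^2,t^3)=t^i$, but its $\chi$-value is the minority value $m'$. This is a contradiction. ∎

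We now prove the lemma by induction on the number of $\approx$-classes. With one class it is trivial, so assume there are at least two.

*Some class $J$ is wide.* Let $\sigma(u)=\bar u_j$ for some $j\in J$. Suppose that $\pi_J$ and $\pi_{-J}$ are not independent. By (b′) and Claim 2 for $\pi_JR$, the map $\sigma$ factors through $\pi_{-J}$. By Claim 1, it factors through a coordinate $i\notin J$. Claim 2 for $D_i$ then gives $i\approx j$, a contradiction. Hence $R=\pi_JR\times\pi_{-J}R$, and we apply induction to $\pi_{-J}R$.

*All coordinates are narrow.* Rename the congruence classes so that $\bar t=0$. Then $\bar R$ is a linear space whose vectors are constant on $\approx$-classes. Its dimension is at least two, since distinct $\approx$-classes give distinct nonzero coordinate functionals. We first show:

> (†) For each nonzero $s\in\bar R$ there is $u\in R$ with $\bar u=s$ and $u_i=t_i$ wherever $s_i=0$.

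Choose an $\approx$-class $K$ on which $s$ is 1, and let $\kappa:R\to\mathbb F_2$ give the common value of $\bar u_i$ for $i\in K$. Choose $u'\in R$ with $\bar u'=s$. Form $u''$ from $u'$ by substituting $t_i$ wherever $s_i=0$. By induction, $u''_{-K}$ belongs to $E=\pi_{-K}R$. We need to extend it to a tuple of $R$ with $\kappa$-value 1. This is immediate if $\kappa$ and $\pi_{-K}$ are independent.

Otherwise, by (b′), we may regard $\kappa$ as a homomorphism on $E$. Since $\kappa(u')=1$, it suffices to show that $\bar a=\bar b$ implies $\kappa(a)=\kappa(b)$ for $a,b\in E$. Take a counterexample that agrees in as many coordinates as possible, and let $a_i\ne b_i$. Choose $v\in E$ with $\bar v_i\neq\bar a_i$. Then $h(a,a,v)$ and $h(b,a,v)$ form another counterexample, and they agree wherever $a$ and $b$ do. At coordinate $i$ both lie in the class $\bar v_i$, so by conservativity both equal $v_i$. This contradiction proves (†).

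Choose distinct nonzero $s^1,s^2\in\bar R$, and let $u^1,u^2,u^3$ be given by (†) for $s^1$, $s^2$, and $s^1+s^2$. Each coordinate of $h(u^1,u^2,u^3)$ lies in class 0 and is copied from one of the arguments. Hence $h(u^1,u^2,u^3)=t$, and $t\in R$. ∎

## 4. Quasi-Linear-Time Results

We represent the relations of $F$ by automata on a balanced hierarchy of clusters. The construction is standard; compare [Frederickson 1997; Courcelle and Vanicat 2003].

**Lemma 4.1.** *In time $O(n)$ one can compute a binary tree $\Delta$ of height $O(\log n)$ whose leaves are the nodes of $T$, together with a constant-size transition table for each $R\in F$ at each node of $\Delta$. Let $C_u$ be the set of leaves below $u$. The tables assign to each tuple $t$ of the arity of $R$ a state $q_u(t)$, from a set of constant size, such that:*

1. *at a leaf $a$, the state is determined by $\{i:t_i=a\}$;*
2. *at an inner node, it is determined by the states at the two children;*
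3. *the state $q_u(t)$ determines its* support *$\{i:t_i\in C_u\}$;*
4. *$t\in R$ if and only if the state at the root is accepting.*

*Proof.* View $T$ as a tree of maximum degree three, with first-child and next-sibling edges. In each round, contract a maximal matching among the edges that have an endpoint of degree at most two. Degrees remain at most three. With $m$ vertices there are at least $m/4$ such edges, and each is adjacent to at most three other edges. So at least $m/16$ edges are contracted. Hence $O(\log n)$ rounds, of total cost $O(n)$, reduce $T$ to one vertex. The contractions define $\Delta$.

At most three edges leave a cluster $C_u$. Treat their inner endpoints, and the components of $t$ in $C_u$, as constants. Let $q_u(t)$ consist of the support and the MSO type of the cluster, for a sufficiently large fixed quantifier rank. Property (2) is the composition theorem for MSO types [Makowsky 2004]. ∎

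The *idle* state of $u$ is its state when no component lies in $C_u$. Idle states are precomputed. For an atom $c$, we regard supports as sets of variables of $c$.

**Gates.** A *gate* of an atom $c$ at a node $u$ is an entry of the table at $u$ whose resulting state has nonempty support. We call this the support of the gate. At an inner node, the two input states must have disjoint supports, whose union is the support of the result, and an input with empty support must be idle. At the root, the result must be accepting, with full support.

A *wire* of $c$ is a pair $(u,q)$, where $u$ is not the root and $q$ is a state with nonempty support. A gate below the root *produces* the wire of its result. A gate at an inner node *consumes* the wires of its inputs with nonempty support. One gate *feeds* another if it produces a wire that the other consumes.

A *derivation* is obtained by choosing a gate at the root and then, recursively, one producer for each consumed wire. Its leaf gates assign a node to each variable of $c$. By Lemma 4.1, derivations correspond exactly to the tuples that satisfy $c$.

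**Items and demands.** An *item* is a gate or a *value* $(x,a)$ with $a\in L_x$. The value $(x,a)$ is located at the leaf $a$. Each node of $\Delta$ holds $O(k)$ items. Each item has *demands*, which are sets of items.

- A value $(x,a)$ has, for each atom $c$ containing $x$, the set of gates of $c$ at $a$ whose support contains $x$.
- A gate at a leaf $a$ has, for each $x$ in its support, the set $\{(x,a)\}$. This set is empty if $a\notin L_x$.
- A gate below the root has the set of gates that it feeds.
- A gate has, for each wire that it consumes, the set of producers of that wire.

We also introduce an unknown $z(\gamma)\in\mathbb F_2$ for each item $\gamma$, with the equations

$$z(x,a)=\sum\{z(\gamma):\gamma\text{ is a gate of }c\text{ at }a\text{ with }x\text{ in its support}\},\tag{1}$$

$$\sum\{z(\gamma):\gamma\text{ produces }w\}=\sum\{z(\gamma):\gamma\text{ consumes }w\}.\tag{2}$$

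There is an equation (1) for each value $(x,a)$ and each atom $c$ containing $x$, and an equation (2) for each wire $w$.

**The algorithm.** Two items are *comparable* if one is located at or below the node of the other. We maintain a set $P$ of unordered pairs of comparable items. An item $\gamma$ is *live* if $\{\gamma,\gamma\}\in P$. Initially $P$ contains all comparable pairs, except those consisting of two different gates of the same atom at the same node. Apply the following rules as long as possible.

- **R1.** Delete a pair that contains an item that is not live.
- **R2.** Delete $\{\gamma,\delta\}$ if $\gamma$ is located at or below $\delta$ and some demand of $\gamma$ contains no $\gamma'$ with $\{\gamma',\delta\}\in P$.
- **R3.** Delete $\{(x,a),(x,a)\}$ if (1) and (2) have no solution, supported on live items, with $z(x,a)=1$ and $z(x,b)=0$ for all $b\neq a$.

Accept if every variable retains a live value.

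In R2, the item $\gamma'$ is at the node of $\gamma$ or at an adjacent one. Since $\gamma$ is the lower item, $\gamma'$ is again comparable with $\delta$. This is why comparable pairs suffice.

**Lemma 4.2.** *If $Q$ has a satisfaction, the algorithm accepts.*

*Proof.* Consider the values of the satisfaction and the gates of the corresponding derivations. This set of items meets every demand of each of its members, and its indicator vector solves (1) and (2). Its comparable pairs are initially in $P$, and no rule can be the first to delete one of them. ∎

Suppose now that the algorithm accepts. Let $D_x$ be the set of nodes $a$ with $(x,a)$ live, and let $R_c$ be the relation of the atom $c$ restricted to these domains.

By R1 and R2, every demand of a live item contains a live item. Hence any set of live gates of $c$ that is connected under feeding, with at most one gate per node, extends to a derivation of live gates. The tuple of such a derivation lies in $R_c$. In particular, each $R_c$ is subdirect, so we have a network.

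**Lemma 4.3.** *This network satisfies (C), whether or not R3 is used.*

*Proof.* A *route* for a step $(x,c,y)$ is a sequence of live items of the following form. It starts at a value $(x,a)$ and passes to a gate of $c$ at $a$ whose support contains $x$. It climbs along feeding gates until the support first contains $y$. It then descends along feeding gates whose supports contain $y$ to a leaf $b$, and ends at $(y,b)$.

Each item of a route is taken from a demand of its predecessor, and the part already built determines which demand. The reverse of a route is a route for $(y,c,x)$. The gates of a route extend to a live derivation, so $(a,b)$ lies in the projection of $R_c$ to $(x,y)$.

Take a nonempty closed walk at $x_0$ and $a_0\in D_{x_0}$. Place two pebbles on $(x_0,a_0)$. One builds routes along the walk, and the other builds routes along the reversed walk. We keep the pair of pebbled items in $P$. In each move, choose a pebble that is at or below the other and advance it by one item. This is possible because R2 does not apply. By R1, all visited items are live.

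Routes have bounded length, so at some point all steps but one have been completed. At the first such moment, at least one pebble is on a value. If both are, make one more move. Up to symmetry, the first pebble is now on a gate $\gamma$ of the remaining step $(x,c,y)$, and the second is on a value $(y,b)$.

Keep the first pebble fixed. The second is at a leaf, hence at or below $\gamma$. Using R2, move it to a gate of $c$ at $b$ whose support contains $y$, and then upward along feeding gates to the node of $\gamma$. There it must be on $\gamma$ itself, since different gates of one atom at one node are never paired.

So the support of $\gamma$ contains $y$, which means that the first pebble has finished climbing. The chain just traversed, read downward, completes its route to $(y,b)$. The routes of all steps together give a realization from $a_0$ to $a_0$. ∎

**Lemma 4.4.** *The network satisfies (L).*

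*Proof.* Let $z$ be a solution of (1) and (2) supported on live items. By R3, it suffices to show that the vectors $\lambda_y(b)=z(y,b)$ extend to a weighting.

Fix an atom $c$, and identify sets of its gates with their indicator vectors. For each wire $w$ with a live producer, fix the part $\tau(w)$ below $w$ of some live derivation that uses $w$. For a live gate $\gamma$, put

$$\sigma(\gamma)=\gamma+\sum\{\tau(w):\gamma\text{ consumes or produces }w\}.$$

If $\gamma$ is at the root, $\sigma(\gamma)$ is a live derivation. Otherwise it is the sum of two live derivations that coincide outside the subtree at the node of $\gamma$.

By (2), each $\tau(w)$ cancels in $\sum_\gamma z(\gamma)\sigma(\gamma)$. Hence the restriction of $z$ to the gates of $c$ is a sum of live derivations. Let $\lambda_c$ be the sum of the unit vectors of their tuples. By (1), its marginals are the vectors $\lambda_y$. ∎

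For Section 5 we need a running time that adapts to short lists. If all lists lie in $U\subseteq A$, we keep only the nodes of $\Delta$ that have a leaf of $U$ below them. Gates that consume a wire of an omitted node are discarded, since no satisfaction uses them. Let $m$ be the number of nodes kept, so $m\le2n$ and $m=O(|U|\log n)$.

**Lemma 4.5.** *All applications of R1 and R2 take total time $O(k^2m\log n)$. All applications of R3 take total time $O(k^5m)$.*

*Proof.* The items at one node have $O(k)$ demands in total, each of constant size. There are $O(k\log n)$ items at or above that node. So R1 and R2 form a propositional Horn program of size $O(k^2m\log n)$. Unit propagation with counters runs it in linear total time, also when R3 supplies further deletions.

For R3, fix a variable $x$ and consider the coefficient matrix of (1) and (2), with one column per item. Assign each equation (1) to its leaf, and each equation (2) for a wire $(u,q)$ to the edge above $u$. Each leaf and each edge receives $O(k)$ rows. The column of an item at $u$ is supported on the rows of $u$ and of the edges incident with $u$.

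Let $V_u$ be the span of the columns of the live items at $u$, other than values of $x$. The value $(x,a)$ passes the test of R3 exactly when its column lies in $\sum_uV_u$.

For adjacent nodes $u,v$, let $M_{u\to v}$ be the space of those vectors in the sum of all $V_w$ on the $u$-side of the edge that are supported on the rows of that edge. Different branches at $u$ share no rows. Therefore

$$M_{u\to v}=\Big(V_u+\sum_{w\text{ adjacent to }u,\ w\ne v}M_{w\to u}\Big)\cap\mathbb F_2^{\,\text{rows of }uv}.$$

Likewise, $(x,a)$ passes exactly when its column lies in $V_a+M_{v\to a}$, where $v$ is the parent of $a$. Each of these computations takes time $O(k^3)$.

Compute all spaces in two passes over the tree. Afterwards, repeat the computations at a node only when one of its items dies or one of its incoming spaces changes. The spaces can only shrink, so each changes $O(k)$ times. The stored spaces always contain the true ones, and equal them when no update is pending. Hence all deletions are justified and none is missed.

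There are $O(km)$ recomputations, of total cost $O(k^4m)$, for each of the $O(k)$ variables. ∎

**Theorem 4.6.** *Let $T$ be tame for $F$. After $O(n)$ preprocessing, a Boolean query with arbitrary lists can be evaluated in time $O(k^2m\log n+k^5m)$, where $m\le 2n$ is as above. If all relations in $F$ have arity at most two, time $O(k^2m\log n)$ suffices.*

*Proof.* Rejection is correct by Lemma 4.2. Acceptance is correct by Lemmas 4.3 and 4.4 and Theorem 3.2. For arity at most two, omit R3. Lemma 4.5 gives the running times. ∎

## 5. Monadic Queries

Let $x$ be the free variable of $Q$. A live value of $x$ need not be an answer, and testing each node separately takes quadratic time. We instead descend through $\Delta$, replacing the outside of each cluster by a small set of nodes. The next lemma provides such a set. As in the rank-based method of Bodlaender et al. [2015], the witnesses are selected by linear independence.

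**Lemma 5.1.** *There is a number $d=O(k^2)$ with the following property. Let $C=C_u$ be a cluster and $X\subseteq C$. For each $a\in X$, let $\theta_a$ be a satisfaction with $\theta_a(x)=a$. Then there is $B\subseteq X$ with $|B|\le d$ such that, for every $a\in X$, some satisfaction maps $x$ to $a$ and has its image in $C\cup\bigcup_{b\in B}\operatorname{im}\theta_b$.*

*Proof.* By repeatedly removing the top element, enumerate $X$ as $a_1,a_2,\dots$ so that $a_j=\mathrm{top}\{a_1,\dots,a_j\}$ for all $j$. We identify $a_i$ with its index. Let $q_c(i)$ be the state at $u$ of the tuple that $\theta_i$ assigns to the atom $c$.

Let $v_i$ be the vector over $\mathbb F_2$, indexed by quadruples $(c,q,c',q')$, that is 1 exactly where $q_c(i)=q$ and $q_{c'}(i)=q'$. Let $d=O(k^2)$ be the number of quadruples. Put $i$ in $B$ if $v_i$ is not in the span of its predecessors. Then $|B|\le d$ and $1\in B$. For every $i$ there is a set $I_i\subseteq B\cap\{1,\dots,i\}$ with

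$$v_i=\sum_{l\in I_i}v_l.\tag{3}$$

In particular, for any two atoms, some $l\in I_i$ has the same states as $i$ for both.

If $q_c(i)=q_c(l)$, let $[i,l]_c$ be the tuple that agrees with $\theta_i$ on the support of this state and with $\theta_l$ on the other variables of $c$. It satisfies $c$ by Lemma 4.1.

Fix $j$, and restrict the relations of the atoms to the domains

$$D_y=\{\theta_i(y): i\le j,\text{ and }\theta_i(y)\in C\text{ or }i\in B\}.$$

We show that this is a consistent network. Since $D_x=\{a_1,\dots,a_j\}$, Theorem 3.2 then gives the required satisfaction for $a_j$.

Consider a value $\theta_i(y)\in D_y$. If $i\in B$, then $\theta_i$ is a solution and witnesses all conditions for this value. So assume $\theta_i(y)\in C$. We may also assume that $y$ occurs in some atom $c_0$.

*Subdirectness.* For an atom $c$ containing $y$, choose $l\in I_i$ with $q_c(l)=q_c(i)$. The tuple $[i,l]_c$ lies within the domains and has the value $\theta_i(y)$ at $y$.

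*Condition (C).* Along a closed walk at $y$, use the values of $\theta_i$ wherever they lie in $C$. Consider a maximal stretch of variables that $\theta_i$ maps outside $C$, entered through an atom $c$ and left through an atom $c'$. Choose $l\in I_i$ that has the same states as $i$ for $c$ and $c'$, and use $\theta_l$ on the stretch. Steps within the stretch are witnessed by $\theta_l$. The entering and leaving steps are witnessed by $[i,l]_c$ and $[i,l]_{c'}$. Steps between two values in $C$ are witnessed as in the previous paragraph.

*Condition (L).* Let $I=\{l\in I_i:q_{c_0}(l)=q_{c_0}(i)\}$. By (3), for each atom $c$ and state $q$, the number of $l\in I$ with $q_c(l)=q$ is odd exactly when $q=q_c(i)$. For each variable $w$, put

$$\lambda_w=\sum_{l\in I,\ \theta_l(w)\notin C}e_{\theta_l(w)}\ +\ \begin{cases}e_{\theta_i(w)}&\text{if }\theta_i(w)\in C,\\0&\text{otherwise.}\end{cases}$$

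Every $\theta_l$ with $l\in I$ maps $y$ into $C$, so $\lambda_y=e_{\theta_i(y)}$.

For an atom $c$, group the indices $l\in I$ by $q_c(l)$. Let $l^*=i$ in the group of odd size. In every other group, let $l^*$ be the least member of the group. Let $\lambda_c$ be the sum of the unit vectors of the tuples $[l^*,l]_c$ for $l\in I$. Their components outside $C$ give the first term of $\lambda_w$. Their components inside $C$ cancel in the even groups and give the second term in the odd group. Thus $\lambda$ is a weighting. ∎

The algorithm cannot use the order in this proof, since it does not know the polymorphisms. We find witnesses by random sampling instead, as in [Clarkson 1995; Gärtner and Welzl 2001].

**Theorem 5.2.** *If $T$ is tame for $F$, all answers to a monadic query can be computed, without error, in expected time $n\cdot(k\log n)^{O(1)}$.*

*Proof.* Let $H$ be the height of $\Delta$ and $s=2dH$. A *round* assigns a set $K_u\subseteq A$ to each node of $\Delta$, from the top down, with $K_u=\emptyset$ at the root. Let $\mathrm{Ans}(u)$ be the set of $a\in C_u$ for which some satisfaction maps $x$ to $a$ and has its image in $C_u\cup K_u$.

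Let $v$ be a child of $u$ and $X=\mathrm{Ans}(u)\cap C_v$. For $a\in X$, let $\theta_a$ be the lexicographically first satisfaction witnessing $a\in\mathrm{Ans}(u)$. Draw a uniformly random $S\subseteq X$ of size $\min(s,|X|)$ and put

$$K_v=\bigcup_{a\in S}\operatorname{im}\theta_a.$$

At each leaf $a$, test whether $a\in\mathrm{Ans}(a)$, and report $a$ if so. After the round, remove the reported nodes from $L_x$. Repeat until Theorem 4.6 finds no satisfaction. On termination, the reported nodes are exactly the answers.

*Number of rounds.* Call $a\in X$ *lost at $v$* if $a\notin\mathrm{Ans}(v)$. If $|X|\le s$, nothing is lost. Otherwise draw $s+1$ distinct elements of $X$ in random order, and let $S$ consist of the first $s$. Apply Lemma 5.1 to the set of all $s+1$ elements and the cluster $C_v$. The last element can be lost only if it belongs to $B$, which has probability at most $d/(s+1)$. Hence the expected number of elements lost at $v$ is at most $|X|\,d/s$.

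Each answer lies in at most $H$ clusters below the root. So, in expectation, at most a fraction $dH/s=1/2$ of the remaining answers goes unreported in a round. After $j$ rounds, an answer remains with probability at most $n2^{-j}$. The expected number of rounds is therefore $O(\log n)$.

*Cost of a round.* To draw $S$, order $C_v$ randomly and find the first $s$ members of $X$ by binary search, restricting the list of $x$ to intervals of this order. Find each $\theta_a$ by binary search on one variable after another. This takes $O(sk\log n)$ applications of Theorem 4.6, with lists in a set of size $|C_u|+O(sk)$. Since $\sum_u|C_u|=O(n\log n)$ and $s=O(k^2\log n)$, a round takes time $n\cdot(k\log n)^{O(1)}$. ∎

Proposition 2.1 and Theorems 4.6 and 5.2 together prove Theorem 1.1.

## 6. Undecidability

Whether a single tree is tame can be decided in polynomial time for fixed $F$ [Carbonnel 2016]. The corresponding question about all trees has no algorithm.

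**Theorem 6.1.** *Given a finite set $F$ of binary relations, first-order definable from* Descendant *and labels, it is undecidable whether every tree is tame for $F$. Hence, unless P = NP, it is undecidable whether conjunctive queries over $F$ and labels have polynomial combined complexity.*

*Proof.* We reduce from Post's Correspondence Problem. Let $(\alpha_i,\beta_i)_{i\in I}$ be pairs of nonempty words over an alphabet $\Gamma$ disjoint from $I$. Let $\Sigma_0=I\cup\Gamma\cup\{\#_1,\#_2,\#_3,\dashv\}$. A tree is *well formed* if it is a path, each node has exactly one label from $\Sigma_0$, and these labels spell

$$\#_1\#_2\#_3\ U\dashv\ V\dashv\qquad\text{with }U\in\{i\alpha_i:i\in I\}^+,\quad V\in\{i\beta_i:i\in I\}^+.$$

This is a first-order property. On all other trees, every relation of $F$ will be empty, so those trees are tame.

The *track* of $U$ lists its $I$-positions in order, then its $\Gamma$-positions in order, and then the following $\dashv$-node. The track of $V$ is defined in the same way. The instance has a solution exactly when the two tracks spell the same word in some well-formed tree.

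Let $a$ and $b$ be the first nodes of the two tracks. The signature $F$ consists of the following first-order definable relations.

- $N_\sigma(x,y)$, for $\sigma\in I\cup\Gamma$: node $x$ has label $\sigma$, and $y$ is its successor on its track.
- $\mathit{Swap}(x,y)$: the nodes $x,y$ are the two different $\dashv$-nodes.
- $R_j(x,y)$, for $j=1,2,3$: node $x$ is one of the first three nodes, $y\in\{a,b\}$, and $y=b$ if $x$ has label $\#_j$.

*Suppose both tracks spell $\sigma_1\cdots\sigma_m\dashv$ in some tree.* The query $\exists x\,R_1(x,y)$ defines $\{a,b\}$. Following $N_{\sigma_1},\dots,N_{\sigma_m}$, then *Swap*, and then the same relations backwards defines disequality on $\{a,b\}$. The query

$$\exists x\ R_1(x,y_1)\wedge R_2(x,y_2)\wedge R_3(x,y_3)$$

defines $\{a,b\}^3\setminus\{(a,a,a)\}$. Polymorphisms preserve both relations. No semilattice operation preserves the first, and neither majority nor minority preserves the second. So the tree is not tame.

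*Suppose the instance has no solution,* and consider a well-formed tree. The relations $N_\sigma$ and *Swap* are partial bijections. Let $O$ be the closure of $\{(a,b)\}$ under applying one of them, or its inverse, to both components at once.

The relations $N_\sigma$ move the two components in step along a common prefix of the tracks. The tracks spell different words, so the components never both reach $\dashv$, and *Swap* never applies. Thus every pair in $O$ has its first component on the track of $U$ and its second on the track of $V$.

Define a conservative operation $\phi(x,y,z)$ as follows. If $\{x,y,z\}=\{v,w\}$ with $(v,w)\in O$, it returns $w$. Otherwise it returns the repeated argument if there is one, and $x$ if there is none.

The operation preserves the partial bijections, since they respect equalities and membership in $O$. It also preserves each $R_j$. If the result has second component $a$, then so do all three arguments. None of their first components is then labeled $\#_j$, and so neither is the first component of the result.

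On each pair from $O$, the polymorphism $\phi(x,y,y)$ is a semilattice operation. On every other pair, $\phi$ is the majority operation. Hence every tree is tame.

The second assertion of the theorem follows from Theorem 1.1. ∎

**Remark 6.2.** On a well-formed tree, *Swap* does not have the X-underbar property for any order. The tractable signatures of this proof thus lie outside the criterion of Gottlob et al. [2006], while Theorems 4.6 and 5.2 apply to them.
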